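\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rf}{\mathcal{R}_{\mathrm{flow}}}
\newcommand{\Rr}{\mathcal{R}_{\mathrm{ROF}}}

\title{Irreversible blurring and the statistical nonequivalence of total variation flow and regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Total variation flow and total variation regularization (the ROF model) are the same filter for one-dimensional discrete signals, but not for images. We prove that the difference affects their ability to remove noise, and that it can change the rate of convergence. The setting is a periodic grid of side $n$ in dimension $d\ge2$, with Gaussian noise of fixed variance and the anisotropic total variation $J$. For every nonconstant image $g$ with grey levels $0,\dots,K$, the expected squared error of the optimally stopped flow lies between $cJ(g)$ and $CJ(g)\log n$. It follows that the flow never beats the ROF model by more than a logarithm on such images. For a single stripe, on which the two filters coincide in the absence of noise, the flow is worse by a factor $\sqrt n$ in the plane and by a factor $n$ in higher dimensions, up to logarithms. We also prove that the planar flow needs a time of order $\log n$ to remove white noise. As a consequence, its worst-case error exceeds that of the ROF model by a factor of order at least $(\log n)^{1/4}$.
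\end{abstract}

\section{Introduction}

There are two classical ways of smoothing a function $f$ on the vertices of a graph $G=(V,E)$ by means of the total variation (TV)
\[
J(u)=\sum_{(x,y)\in E}|u(y)-u(x)|.
\]
TV regularization, or the Rudin--Osher--Fatemi (ROF) model \cite{ROF}, returns the minimizer $T_\alpha f$ of
\[
\tfrac12\|f-u\|_2^2+\alpha J(u).
\]
TV flow returns the value $S_tf=u(t)$ of the solution to
\[
u'(t)\in-\partial J(u(t)),\qquad u(0)=f.
\]
On a path the two filters are identical \cite{Steidl}. Sufficient conditions for equality in other settings are given in \cite{BBCN,Burger,LMM}. Kirisits, Setterqvist and Scherzer \cite{KSS} showed that equality already fails on a $3\times3$ Cartesian graph. For the continuous isotropic case see \cite{Jalalzai}.

A counterexample to equality does not tell whether the choice between the filters matters. In this article we compare them as denoisers. Let $G$ be the periodic Cartesian graph of side $n$ in dimension $d\ge2$, and let
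\[
f=g+\xi,
\]
where $g$ is an image and the values $\xi(x)$ are independent centred Gaussian variables of variance $\sigma^2>0$. Each filter is granted its best parameter, which leads to the \emph{risks}
\[
\Rf(g)=\inf_{t\ge0}\E\|S_tf-g\|_2^2,\qquad
\Rr(g)=\inf_{\alpha\ge0}\E\|T_\alpha f-g\|_2^2 .
\]

Much is known about the second quantity. H\"utter and Rigollet \cite{HR} bounded it essentially by $\sigma J(g)$ times a logarithm, and up to logarithms no estimator does better in the worst case \cite{SWT}. On rectilinear images the error is far smaller. In the plane Chatterjee and Goswami \cite{CG} obtained the order $\sqrt n$, up to logarithms, for the constrained model, although $J(g)$ is of order $n$. Zhang \cite{Zhang} recently did the same for the ROF model. For the flow we know of no earlier lower bound on the risk, other than those valid for all estimators. If $J$ is replaced by a nonnegative quadratic form, the inequalities $e^{-s}\le1/(1+s)$ and $1-e^{-s}\le2s/(1+s)$ show that the risk of the flow is at most four times that of regularization; compare \cite{AKT}. One might expect the same for total variation. We prove that this is false.

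Our main result is Theorem \ref{thm:blur}. It states that noise makes the flow blur every image, and that no later stage of the evolution repairs the damage. For nonconstant images with values in $\{0,\dots,K\}$ this determines the risk up to a logarithm:
\begin{equation}\label{eq:intro}
c\,J(g)\le\Rf(g)\le C\,J(g)\log n ,
\end{equation}
where the constants depend only on $d$, $K$ and $\sigma$. Thus the flow, unlike the ROF model, gains almost nothing from a simple geometry of $g$.

Our second result concerns the logarithm in \eqref{eq:intro}. Theorem \ref{thm:speed} shows that in the plane the flow cannot reduce the noise faster than exponentially in time, whatever the image. The time needed to extinguish white noise is therefore of order $\sigma\log n$, while a parameter of order $\sigma(\log n)^{3/4}$ suffices for the ROF model.

The resulting comparison, proved in Theorems \ref{thm:individual} and \ref{thm:worst}, is as follows.
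\begin{itemize}
\item For every nonconstant image with values in $\{0,\dots,K\}$ we have $\Rr\le C\,\Rf\log n$.
\item For a single stripe, $\Rf/\Rr$ is at least $c\sqrt n/\log^2n$ if $d=2$, and at least $c\,n/\log^2n$ if $d\ge3$.
\item Among planar binary images with $J(g)\le n$, the largest risk of the flow is of order $n\log n$. That of the ROF model is at most $Cn(\log n)^{3/4}$.
\end{itemize}
The two separations persist if the stopping time is chosen with knowledge of both image and noise.

Section \ref{sec:setting} fixes the setting and collects estimates common to both filters. Section \ref{sec:rof} contains upper bounds for the ROF model, and Section \ref{sec:flow} the two lower bounds for the flow. The filters are compared in Section \ref{sec:comparison}. One computation is deferred to the appendix.

\section{Total variation on periodic Cartesian graphs}\label{sec:setting}

Let $d\ge2$, $n\ge4$, $V=(\Z/n\Z)^d$ and $N=n^d$. The edges are the pairs $(x,x+\mathbf e_i)$ with $x\in V$ and $1\le i\le d$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line. We write $\|\cdot\|$ for the $\ell^2$-norm, $\|\cdot\|_B$ for the $\ell^2$-norm on a subset $B$, and $\bar f$ for the mean of $f$, which is also regarded as a constant function.

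For an edge $e=(x,y)$ put $Du(e)=u(y)-u(x)$, and let $D_iu=u(\cdot+\mathbf e_i)-u$. With the sign convention of \cite{KSS}, $\dv:\R^E\to\R^V$ is the adjoint of $D$. The discrete Laplacian is $\Delta=-\dv D$. Let $\Sgn$ be the set-valued sign, with $\Sgn(0)=[-1,1]$. By \cite[Lem.~2.1]{KSS},
\begin{equation}\label{eq:subdiff}
\partial J(u)=\{\dv H: H(e)\in\Sgn(Du(e))\text{ for all }e\in E\}.
\end{equation}
We use the following standard facts, see \cite{Brezis} and \cite[Secs.~3--5]{KSS}.
\begin{enumerate}
\item The maps $S_t$ and $T_\alpha$ are odd, nonexpansive in $\ell^2$ and mean-preserving. They commute with the translations of $V$.
\item The maps $S_t$ form a semigroup. The flow $u(t)=S_tf$ satisfies $u'=-\dv H$, where $H$ is piecewise constant in time and $H(e)\in\Sgn(Du(e))$. In particular $|u'(t,x)|\le2d$. Moreover, $J(u(t))$ is nonincreasing and
\begin{equation}\label{eq:energy}
\frac{d}{dt}\|u(t)\|^2=-2J(u(t)).
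\end{equation}
These statements hold on every graph of degree at most $2d$.
\item We have $u=T_\alpha f$ if and only if $f-u\in\alpha\partial J(u)$. Furthermore, $\|T_\alpha f\|\le\|S_\alpha f\|$ by \cite[Prop.~5.1]{KSS}.
\end{enumerate}

Let $Q=\{1,\dots,\ell\}^d$, and let $J_Q$ be the total variation of the nonperiodic Cartesian graph on $Q$. If $h_Q$ denotes the mean of $h$ over $Q$, then
\begin{equation}\label{eq:sobolev}
\|h-h_Q\|_Q\le C\,J_Q(h).
\end{equation}
This is the Sobolev--Poincar\'e inequality for the piecewise constant extension of $h$, combined with the inequality $\|\cdot\|_2\le\|\cdot\|_{d/(d-1)}$ for sequences.

Denote by $t_*(f)$ and $\alpha_*(f)$ the smallest parameters for which $S_tf=\bar f$ and $T_\alpha f=\bar f$, respectively. Then
\begin{equation}\label{eq:extinction}
t_*(f)\le C\|f-\bar f\|,\qquad
\alpha_*(f)=\max_{0<|A|\le N/2}\frac{|\langle f-\bar f,\one_A\rangle|}{J(\one_A)} .
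\end{equation}
The inequality follows from \eqref{eq:energy} and \eqref{eq:sobolev}, and the identity from item 3 and the coarea formula.

Finally, if $X$ is a real-valued $1$-Lipschitz function of $\xi$, the Gaussian Poincar\'e and concentration inequalities \cite{BLM} state that
\begin{equation}\label{eq:gauss}
\Var X\le\sigma^2,\qquad \Prob(|X-\E X|\ge r)\le2e^{-r^2/(2\sigma^2)} .
\end{equation}

\subsection{An upper bound for both filters}

The estimates in this subsection serve to show that the lower bounds of Section \ref{sec:flow} are nearly sharp. The first one separates the image from the noise.

\begin{lemma}\label{lem:split}
For all $g,\xi\in\R^V$ and $t,\alpha\ge0$,
\[
\|S_t(g+\xi)-g-S_t\xi\|^2\le4tJ(g),\qquad
\|T_\alpha(g+\xi)-g-T_\alpha\xi\|^2\le2\alpha J(g).
\]
\end{lemma}

\begin{proof}
Let $p\in\partial J(u)$, $q\in\partial J(v)$ and $w=u-g-v$. Monotonicity of $\partial J$ and \eqref{eq:subdiff} give $\langle q-p,w\rangle\le\langle p-q,g\rangle\le2J(g)$. Take for $u$ and $v$ the filtered versions of $g+\xi$ and $\xi$. For the flow we have $w'=q-p$ and $w(0)=0$. For the ROF model we have $w=\alpha(q-p)$.
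\end{proof}

\begin{lemma}\label{lem:decay}
For all $t\ge0$ we have $\E\|S_t\xi\|^2\le\sigma^2\max\{3,Ne^{-ct/\sigma}\}$.
\end{lemma}

\begin{proof}
Let $u=S_t\xi$. By translation invariance $\nu(t)=\E\,u(x)^2$ does not depend on $x$. It is nonincreasing, and $\nu(0)=\sigma^2$. Suppose that $N\nu\ge3\sigma^2$, and let $\ell$ be the least integer with $\ell^d\nu\ge3\sigma^2$. Then $2\le\ell\le n$ and $\ell^d\nu\le3\cdot2^d\sigma^2$.

Let $Q$ be a cube of side $\ell$. The variable $\ell^{d/2}u_Q$ is an odd $1$-Lipschitz function of $\xi$, so its second moment is at most $\sigma^2$. Hence $Y=\|u-u_Q\|_Q$ satisfies $\E Y^2\ge2\sigma^2$. Since $Y$ is $1$-Lipschitz as well, $\E Y\ge\sigma$. Translation invariance and \eqref{eq:sobolev} yield
\[
N^{-1}\E J(u)\ge\ell^{-d}\,\E J_Q(u)\ge c\,\sigma\ell^{-d}\ge c\,\nu/\sigma .
\]
By \eqref{eq:energy}, $\nu'\le-c\nu/\sigma$ as long as $N\nu\ge3\sigma^2$.
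\end{proof}

Choose $t=\alpha=C\sigma\log n$ in the two lemmas and recall that $\|T_\alpha\xi\|\le\|S_\alpha\xi\|$. This gives, for every $g\in\R^V$,
\begin{equation}\label{eq:upper}
\max\{\Rf(g),\Rr(g)\}\le C\sigma J(g)\log n+6\sigma^2 .
\end{equation}

\section{The ROF model with noisy data}\label{sec:rof}

For the ROF model \eqref{eq:upper} can be improved in two ways. The first improvement rests on the following known estimate. For a finite set $A\subset\Z^2$ let $|\partial A|$ be the number of edges of $\Z^2$ with exactly one endpoint in $A$. Then
\begin{equation}\label{eq:DW}
\E Z\le C\sigma(\log n)^{3/4},\qquad
Z=\max_{\emptyset\ne A\subset\{1,\dots,n\}^2}\frac{|\langle\xi,\one_A\rangle|}{|\partial A|}.
\end{equation}
For connected sets this is \cite[Prop.~2.2 and Eq.~(11)]{DW}, where it is traced back to Leighton and Shor \cite{LS} and to Talagrand. The general case follows by splitting $A$ into its components.

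\begin{proposition}\label{prop:rofplane}
Let $d=2$. Then $\E\alpha_*(\xi)\le C\sigma(\log n)^{3/4}$, and for every $g\in\R^V$
\[
\Rr(g)\le C\sigma J(g)(\log n)^{3/4}+6\sigma^2 .
\]
\end{proposition}

\begin{proof}
Identify $V$ with $Q=\{1,\dots,n\}^2$ and let $|A|\le N/2$. By \eqref{eq:sobolev}, $|A|^{1/2}\le CJ_Q(\one_A)$. A row or column that meets $A$ either lies in $A$ or contains an edge counted by $J_Q(\one_A)$. At most $2|A|/n\le2|A|^{1/2}$ rows and columns lie in $A$. Therefore $|\partial A|\le CJ(\one_A)$, and \eqref{eq:extinction} gives $\alpha_*(\xi)\le C(Z+n|\bar\xi|)$. The first claim now follows from \eqref{eq:DW}.

By \eqref{eq:extinction} the function $\alpha_*$ is $C$-Lipschitz. Hence $\Prob(\alpha_*(\xi)>\alpha)\le N^{-2}$ for a suitable $\alpha=C\sigma(\log n)^{3/4}$. For this parameter
\[
\E\|T_\alpha\xi\|^2\le\sigma^2+N^{-1}(\E\|\xi\|^4)^{1/2}\le3\sigma^2,
\]
and Lemma \ref{lem:split} completes the proof.
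\end{proof}

The second improvement concerns a particular image. For $n$ divisible by $4$ we call
\[
g^{\mathrm s}=\one_{\{1\le x_1\le n/2\}}
\]
the \emph{stripe}. Its total variation is $2n^{d-1}$. In the plane the exponent in the next proposition is that of \cite{CG,Zhang}. We include a direct proof, which covers periodic graphs and all dimensions. It bounds the error by the distance from $\xi$ to $\alpha\partial J(g^{\mathrm s})$, as in \cite{OH}.

\begin{proposition}\label{prop:stripe}
The stripe satisfies
\[
\Rr(g^{\mathrm s})\le C\sigma^2\log^2n\cdot
\begin{cases}\sqrt n,&d=2,\\ n^{d-2},&d\ge3.\end{cases}
\]
\end{proposition}

\begin{proof}
Let $q=n/4$. Call the edges $e=(x,x+\mathbf e_1)$ \emph{horizontal}, and let $j(e)\in\{0,\dots,q\}$ be the distance from $x_1$ to $(n/2)\Z$. The stripe jumps exactly across the horizontal edges with $j(e)=0$.

Given numbers $0=\delta_0\le\dots\le\delta_q=\alpha$, define $F_0\in\R^E$ as follows. On a horizontal edge put $F_0(e)=\alpha-\delta_{j(e)}$ if $x_1\in[-q,q]$ modulo $n$, and $F_0(e)=\delta_{j(e)}-\alpha$ otherwise. On all other edges put $F_0=0$. Then
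\begin{equation}\label{eq:F0}
\|\dv F_0\|^2=4n^{d-1}\sum_{j=1}^q(\delta_j-\delta_{j-1})^2 .
\end{equation}
Call $F\in\R^E$ \emph{admissible} if $|F(e)|\le\delta_{j(e)}$ on horizontal edges and $|F(e)|\le\alpha$ on the others. In this case $\dv(F_0+F)\in\alpha\partial J(g^{\mathrm s})$ by \eqref{eq:subdiff}, so $T_\alpha$ maps $g^{\mathrm s}+\dv(F_0+F)$ to $g^{\mathrm s}$. Since $T_\alpha$ is nonexpansive,
\begin{equation}\label{eq:certificate}
\|T_\alpha(g^{\mathrm s}+\xi)-g^{\mathrm s}\|\le\|\xi-\dv F\|+\|\dv F_0\| .
\end{equation}

Let $d\ge3$, and take $\alpha=C\sigma\log n$ and $\delta_j=\alpha j/q$. Then \eqref{eq:F0} equals $16\alpha^2n^{d-2}$. Each of the $n$ slices $\{x_1=\mathrm{const}\}$ is a periodic Cartesian graph of dimension $d-1\ge2$. Run the TV flow of each slice with datum $\xi$. Put $F=\int_0^\alpha H\,dt$ within the slices and $F=0$ on horizontal edges. This $F$ is admissible, and $\E\|\xi-\dv F\|^2\le3n\sigma^2$ by Lemma \ref{lem:decay}. The claim follows from \eqref{eq:certificate}.

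The choice of $\delta_j$ and $F$ for $d=2$ is given in the appendix.
\end{proof}

\begin{remark}\label{rem:eigen}
For $\delta_j=\alpha j/q$ we have $\dv F_0=(2\alpha/q)(g^{\mathrm s}-\frac12)$. Thus $g^{\mathrm s}-\frac12$ is an eigenfunction of $J$, and $S_tg^{\mathrm s}=T_tg^{\mathrm s}$ for all $t\ge0$ by \cite[Rem.~5.1]{KSS}. Any difference between the two filters on the stripe is caused by the noise.
\end{remark}

\section{The TV flow with noisy data}\label{sec:flow}

\subsection{Irreversible blurring}

Running the heat equation for a short time moves $g$ in the direction of $\Delta g$. We show that the mean of the TV flow acquires a component in this direction within the time
\[
t_0=\frac{\sigma}{24d},
\]
and keeps it forever.

\begin{theorem}\label{thm:blur}
Let $g\in\R^V$ and $f=g+\xi$.
\begin{enumerate}
\item Suppose that $\|Dg\|_\infty\le K$. There is $c_0>0$, depending only on $d$ and $K/\sigma$, such that
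\begin{equation}\label{eq:blur}
\langle\E S_tf-g,\Delta g\rangle\ge c_0\|\Delta g\|^2\quad\text{for all }t\ge t_0,
\end{equation}
and $\Rf(g)\ge c_0^2\|\Delta g\|^2$.
\item If $g=\kappa\one_A$ with $\kappa>0$ and $A\subset V$, then $\Rf(g)\ge c\min\{\kappa,\sigma\}^2J(\one_A)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The idea is to shift the image by one pixel while keeping the noise fixed.

\emph{Step 1: a monotone quantity.} Fix $i$ and put $\tilde g=g(\cdot+\mathbf e_i)$. Let $u(t)=S_t(g+\xi)$ and $\tilde u(t)=S_t(\tilde g+\xi)$, with edge functions $H$ and $\tilde H$. Put $v=\tilde u-u$ and $m(t)=\E u(t)$. The flow commutes with translations, and the law of $\xi$ is translation invariant. Hence $\E\tilde u(t)$ is the translate of $m(t)$, and
\[
v(0)=D_ig,\qquad\E v(t)=D_im(t).
\]
Furthermore,
\[
\frac{d}{dt}\|v\|^2=-2\sum_{e\in E}(\tilde H-H)(e)\,Dv(e).
\]
Every term of the sum is nonnegative, because $\Sgn$ is monotone. Therefore, for $t\ge t_0$,
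\begin{equation}\label{eq:dissipation}
\|v(t)\|^2\le\|D_ig\|^2-2\sum_{e\in E}I_e,\qquad
I_e=\int_0^{t_0}(\tilde H-H)(e)\,Dv(e)\,dt\ge0 .
\end{equation}

\emph{Step 2: dissipation on one edge.} Fix $e=(x,y)$ and put $a=Dg(e)$, $b=D\tilde g(e)$ and $\eta=\xi(y)-\xi(x)$. Let $\Omega$ be the event that $|\xi(x)|\le\sigma$ and that $\xi(z)\ge2K+3\sigma$ for all $z\notin\{x,y\}$ adjacent to $x$ or $y$.

Suppose that $\Omega$ occurs and that $|\eta|\le K+\sigma$. Then $\xi(x),\xi(y)\le K+2\sigma$. Across each edge other than $e$ that is incident to $x$ or $y$, the outer value initially exceeds the inner one by at least $\sigma$, for both data. Up to time $t_0$ a difference changes by at most $4dt_0=\sigma/6$, so these signs persist. On $[0,t_0]$ we therefore have
\[
u'(x)=2d-1+H(e),\qquad u'(y)=2d-1-H(e),
\]
and likewise for $\tilde u$. Thus $(Du(e))'=-2H(e)\in-2\Sgn(Du(e))$. It follows that $Du(t_0)(e)=\chi(a+\eta)$ and $D\tilde u(t_0)(e)=\chi(b+\eta)$, where $\chi(r)=\operatorname{sgn}(r)(|r|-2t_0)_+$. Since $(Dv(e))'=-2(\tilde H-H)(e)$,
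\[
I_e=\tfrac14\Big((b-a)^2-\big(\chi(b+\eta)-\chi(a+\eta)\big)^2\Big).
\]
Let $\lambda(\eta)$ be the length of the set of all $r$ between $a$ and $b$ with $|r+\eta|\le2t_0$. Then $|\chi(b+\eta)-\chi(a+\eta)|=|b-a|-\lambda(\eta)$. Moreover, $\lambda$ vanishes outside $[-K-\sigma,K+\sigma]$. Hence, for every realization of $\xi$,
\[
I_e\ge X_e:=\tfrac14|b-a|\,\lambda(\eta)\one_\Omega .
\]
The event $\Omega$ does not involve $\xi(y)$, and its probability is bounded below in terms of $d$ and $K/\sigma$. On $\Omega$, the conditional density of $\eta$ given all values except $\xi(y)$ is at least $(2\pi\sigma^2)^{-1/2}e^{-(K+2\sigma)^2/(2\sigma^2)}$ on $[-K-\sigma,K+\sigma]$. As $\int_\R\lambda=4t_0|b-a|$, we obtain
\begin{equation}\label{eq:edge}
\E X_e\ge c_0(b-a)^2
\end{equation}
with $c_0$ depending only on $d$ and $K/\sigma$.

\emph{Step 3: summation.} Note that $b-a=D(D_ig)(e)$. For $t\ge t_0$, Jensen's inequality, \eqref{eq:dissipation} and \eqref{eq:edge} give
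\[
\|D_im(t)\|^2\le\E\|v(t)\|^2\le\|D_ig\|^2-2c_0\sum_{j=1}^d\|D_jD_ig\|^2 .
\]
The operators $D_i$ and their adjoints all commute, so $\sum_{i,j}\|D_jD_ig\|^2=\|\Delta g\|^2$. Summing over $i$ we find
\[
\|Dm(t)\|^2\le\|Dg\|^2-2c_0\|\Delta g\|^2 .
\]
On the other hand, $\|Dm(t)\|^2\ge\|Dg\|^2-2\langle m(t)-g,\Delta g\rangle$ by convexity. This proves \eqref{eq:blur}. Consequently $\E\|u(t)-g\|^2\ge\|m(t)-g\|^2\ge c_0^2\|\Delta g\|^2$ for $t\ge t_0$.

For $t\le t_0$ we have $\|u(t)-f\|_\infty\le\sigma/12$, and hence
\begin{equation}\label{eq:early}
\E\|u(t)-g\|^2\ge\tfrac12N\sigma^2 .
\end{equation}
Since $\|\Delta g\|^2\le4d^2K^2N$, item 1 follows after decreasing $c_0$ if necessary.

\emph{Step 4: binary images.} Every $h:V\to\{0,\dots,k\}$ has integer differences, so that
\begin{equation}\label{eq:integer}
J(h)\le\|Dh\|^2=-\langle h,\Delta h\rangle\le k\|\Delta h\|_1\le k\|\Delta h\|^2 .
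\end{equation}
For $g=\kappa\one_A$ this gives $\|\Delta g\|^2\ge\kappa^2J(\one_A)$. If $\kappa\le\sigma$, apply item 1 with $K=\sigma$.

If $\kappa>\sigma$, we replace Step 2. Here $a,b\in\{0,\pm\kappa\}$. Suppose that $a<b$; the case $a>b$ is symmetric, and for $a=b$ there is nothing to prove. The interval $[-b,-a]$ contains $[-\sigma,0]$ or $[0,\sigma]$. With probability at least $c$, the variable $\eta$ lies in the middle third of that subinterval. Then $a+\eta\le-\sigma/3$ and $b+\eta\ge\sigma/3$. On $[0,t_0]$ it follows that $H(e)=-1$, $\tilde H(e)=1$ and $Dv(e)\ge\frac23(b-a)$, so $I_e\ge t_0(b-a)$. Let $X_e$ be $t_0(b-a)$ times the indicator of this event. As $b-a\le2\kappa$, inequality \eqref{eq:edge} holds with $c_0=c\sigma/\kappa$. Step 3 now gives the claim for $t\ge t_0$. For $t\le t_0$ use \eqref{eq:early} and $J(\one_A)\le dN$.
\end{proof}

\begin{remark}
The operator $T_\alpha$ is also nonexpansive and commutes with translations. The proof needs more, namely that the distance between two solutions is nonincreasing in the parameter. For the flow this is a consequence of the semigroup property, which the ROF model lacks \cite[Rem.~5.2]{KSS}.
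\end{remark}

\subsection{A speed limit in the plane}

In this subsection $d=2$. We show that the exponential rate in Lemma \ref{lem:decay} cannot be improved, for any image.

\begin{theorem}\label{thm:speed}
There is an absolute constant $\mu>0$ such that, for every $g\in\R^V$,
\[
\E\|S_t(g+\xi)-g\|^2\ge c\,N\sigma^2e^{-2\mu t/\sigma}
\qquad\text{for }0\le t\le\frac\sigma\mu\log\frac n{100}.
\]
\end{theorem}

The reason is that, at time $t$, a typical pixel is hardly influenced by data at distances much larger than $e^{\mu t/\sigma}$. To quantify this we consider flows on subsets of $\Z^2$ with arbitrary boundary flux.

\begin{definition}
Let $\Lambda\subset\Z^2$ be finite. A Lipschitz function $u:[0,\infty)\to\R^\Lambda$ is a \emph{local flow} on $\Lambda$ if, for almost every $t$ and all $x\in\Lambda$,
\[
u'(t,x)=\sum_{y\in\Z^2,\ y\sim x}z(x,y)
\]
with numbers $z(x,y)\in[-1,1]$, depending on $t$, such that
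\[
z(x,y)=-z(y,x)\in\Sgn(u(t,y)-u(t,x))\quad\text{whenever }x,y\in\Lambda .
\]
\end{definition}

Restricting a local flow to a subset, or adding a constant to it, gives a local flow. The periodic extension of a TV flow on $V$ is a local flow on every $\Lambda$. Let $\beta_\Lambda(x)$ be the number of neighbours of $x$ outside $\Lambda$.

\begin{lemma}\label{lem:kato}
Let $u$ and $v$ be local flows on $\Lambda$ with fluxes $z$ and $\zeta$, and let $u(0)\le v(0)$. Then
\[
\sum_{x\in\Lambda}(u-v)_+(t,x)\le2\int_0^t\sum_{x\in\Lambda}\beta_\Lambda(x)\one_{\{u(s,x)>v(s,x)\}}\,ds .
\]
If $z\le\zeta$ on all edges leaving $\Lambda$, then $u\le v$.
\end{lemma}

\begin{proof}
For almost every $t$ the derivative of the left-hand side is
\[
\sum_{x\in P}\sum_{y\sim x}(z-\zeta)(x,y),\qquad P=\{x\in\Lambda:u(t,x)>v(t,x)\}.
\]
The terms with $y\in P$ cancel. If $y\in\Lambda\setminus P$, then $u(y)-u(x)<v(y)-v(x)$, so the term is nonpositive. Each term with $y\notin\Lambda$ is at most $2$, and it is nonpositive under the additional assumption.
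\end{proof}

Let $u_\Lambda^\pm[f]$ be the local flow with datum $f$ and with $z=\pm1$ on all edges leaving $\Lambda$. It is the gradient flow of the convex function $J_\Lambda(u)\mp\langle\beta_\Lambda,u\rangle$, where $J_\Lambda$ is the total variation of the subgraph induced by $\Lambda$. Hence it exists, is unique and commutes with the addition of constants. By Lemma \ref{lem:kato} it is nondecreasing in $f$, and
\begin{equation}\label{eq:sandwich}
u^-_\Lambda[f]\le u\le u^+_\Lambda[f]
\end{equation}
for every local flow $u$ on $\Lambda$ with datum $f$. The difference
\[
w_\Lambda[f]=u^+_\Lambda[f]-u^-_\Lambda[f]
\]
thus bounds the influence of the exterior. It does not change when a constant is added to $f$. By \eqref{eq:sandwich} it can only decrease when $\Lambda$ is enlarged.

Extend $g$ periodically to $\Z^2$, translate it by a uniformly distributed element of $V$, and add independent white noise of variance $\sigma^2$ on all of $\Z^2$. Call the result $\hat f$. Its law is translation invariant. With $Q_L(x)=x+\{-L,\dots,L\}^2$, the number
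\[
\gamma_L(t)=\E\,w_{Q_L(x)}[\hat f](t,x)
\]
is therefore independent of $x$.

The next lemma is the core of the argument. Playing the mean of the noise over a box against the influence of the boundary is an idea from the random field Ising model, due to Imry and Ma \cite{IM} and Aizenman and Wehr \cite{AW}. The time integral is specific to the flow. It reflects that the accumulated flux through an edge changes at rate at most one, a property that fails for the ROF model \cite[Sec.~5.2]{KSS}.

\begin{lemma}\label{lem:recursion}
For all integers $L\ge1$ and all $\theta>0$, $t\ge0$,
\[
\gamma_{6L}(t)\le2\theta\,\gamma_L(t)+\frac{18}{\theta\sigma}\int_0^t\gamma_L(s)\,ds .
\]
\end{lemma}

\begin{proof}
Write $Q_r=Q_r(0)$. Let $B=Q_{2L}$, $\Lambda=Q_{5L}$ and $a=\theta\sigma/L$. Consider the three flows
\[
u_0=u^-_\Lambda[\hat f],\qquad u_1=u^+_\Lambda[\hat f],\qquad u_2=u^-_\Lambda[\hat f+a\one_{\Lambda\setminus B}].
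\]
For $x\in Q_L$ we have $\Lambda\subset Q_{6L}(x)$, and hence
\begin{equation}\label{eq:twoterms}
\gamma_{6L}(t)\le\E(u_1-u_2)_+(t,x)+\E(u_2-u_0)(t,x).
\end{equation}

\emph{The first term.} Let $\|y\|_\infty=4L$. Then $Q_L(y)\subset\Lambda\setminus B$. On this square \eqref{eq:sandwich} gives $u_1\le u^+_{Q_L(y)}[\hat f]$ and $u_2\ge u^-_{Q_L(y)}[\hat f]+a$. By Markov's inequality,
\[
\Prob\big(u_1(s,y)>u_2(s,y)\big)\le\Prob\big(w_{Q_L(y)}[\hat f](s,y)>a\big)\le\gamma_L(s)/a .
\]
Apply Lemma \ref{lem:kato} to $u_1$ and $u_2$ on $Q_{4L}$. At most $36L$ edges leave this square, and $|Q_L|\ge4L^2$. Therefore
\begin{equation}\label{eq:first}
\frac1{|Q_L|}\sum_{x\in Q_L}\E(u_1-u_2)_+(t,x)\le\frac{18}{aL}\int_0^t\gamma_L(s)\,ds .
\end{equation}

\emph{The second term.} Let $M$ be the mean of the noise over $B$, and put $h=\hat f-M\one_B$. Then $M$ is independent of $h$, and its density is at most $(4L+1)/(\sigma\sqrt{2\pi})\le2L/\sigma$. Fix $x\in Q_L$, condition on $h$, and define
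\[
\Gamma(r)=u^-_\Lambda[h-r\one_{\Lambda\setminus B}](t,x),\qquad r\in\R .
\]
Subtracting the constant $M$ from the data shows that
\[
u_0(t,x)=M+\Gamma(M),\qquad u_2(t,x)=M+\Gamma(M-a).
\]
The function $\Gamma$ is nonincreasing. By \eqref{eq:sandwich} on $B$, its values lie in an interval of length $w_B[h](t,x)$. Consequently
\[
\E\big[\Gamma(M-a)-\Gamma(M)\,\big|\,h\big]
\le\frac{2L}\sigma\int_\R\big(\Gamma(r-a)-\Gamma(r)\big)\,dr
\le\frac{2La}\sigma\,w_B[h](t,x).
\]
Now $w_B[h]=w_B[\hat f]$ and $Q_L(x)\subset B$. Taking expectations gives
\begin{equation}\label{eq:second}
\E(u_2-u_0)(t,x)\le2\theta\,\gamma_L(t).
\end{equation}
Average \eqref{eq:twoterms} over $x\in Q_L$ and insert \eqref{eq:first} and \eqref{eq:second}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:speed}]
Let $\theta=1/144$ and $\mu=2\cdot10^5$, so that $2\theta+18/(\theta\mu)\le1/36$. Local flows have speed at most $4$, hence $\gamma_1(t)\le8t\le\sigma e^{\mu t/\sigma}$. By induction, Lemma \ref{lem:recursion} gives
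\begin{equation}\label{eq:cone}
\gamma_L(t)\le\sigma L^{-2}e^{\mu t/\sigma}\qquad\text{for all }t\ge0\text{ and }L=1,6,6^2,\dots
\end{equation}
Given $t$ as in the theorem, let $L$ be the power of $6$ with $8e^{\mu t/\sigma}\le L<48e^{\mu t/\sigma}$. Then $2L+1\le n$, so the periodic extension of $f=g+\xi$ has independent values on each square $Q=Q_L(x)$.

Let $M$ be the mean of $\xi$ over $Q$. Then $u_Q^-[f](t,x)-g(x)$ is the sum of $M$ and a variable independent of $M$. As $M$ is symmetric,
\[
\E\big|u_Q^-[f](t,x)-g(x)\big|\ge\E|M|=\sqrt{\frac2\pi}\,\frac{\sigma}{2L+1}\ge\frac\sigma{4L}.
\]
By \eqref{eq:sandwich}, $S_tf(x)$ differs from $u_Q^-[f](t,x)$ by at most $w_Q[f](t,x)$. The average over $x\in V$ of $\E\,w_{Q_L(x)}[f](t,x)$ is $\gamma_L(t)$, which is at most $\sigma/(8L)$ by \eqref{eq:cone}. Hence
\[
\frac1N\sum_{x\in V}\E|S_tf(x)-g(x)|\ge\frac\sigma{8L}\ge\frac\sigma{384}\,e^{-\mu t/\sigma}.
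\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\section{Comparison of the two filters}\label{sec:comparison}

In this section the noise level $\sigma$ and an integer $K\ge1$ are fixed. Constants may depend on $d$, $\sigma$ and $K$, but not on $n$ or the image.

\subsection{Individual images}

\begin{theorem}\label{thm:individual}
Let $d\ge2$.
\begin{enumerate}
\item Every nonconstant $g:V\to\{0,\dots,K\}$ satisfies
\[
c\,J(g)\le\Rf(g)\le C\,J(g)\log n
\qquad\text{and}\qquad
\Rr(g)\le C\,\Rf(g)\log n .
\]
For $d=2$ the last logarithm can be replaced by $(\log n)^{3/4}$.
\item The stripe satisfies
\[
\frac{\Rf(g^{\mathrm s})}{\Rr(g^{\mathrm s})}\ge\frac c{\log^2n}\cdot
\begin{cases}\sqrt n,&d=2,\\ n,&d\ge3.\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bound for $\Rf(g)$ follows from Theorem \ref{thm:blur} and \eqref{eq:integer}. Since $J(g)\ge1$, the remaining assertions of item 1 follow from \eqref{eq:upper} and Proposition \ref{prop:rofplane}. For item 2 combine $\Rf(g^{\mathrm s})\ge cn^{d-1}$ with Proposition \ref{prop:stripe}.
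\end{proof}

\begin{remark}
For the planar stripe, the mean squared error per pixel is thus $N^{-1/2}$ for the flow and at most $N^{-3/4}$ for the ROF model, up to logarithms. By item 2 of Theorem \ref{thm:blur}, the constant in item 2 above is uniform in $\sigma\in(0,1]$. The separation therefore does not fade as $\sigma\to0$, although by Remark \ref{rem:eigen} the filters agree on the stripe for $\sigma=0$.
\end{remark}

\subsection{Pure noise and the worst case in the plane}

It is known that $\alpha_*(f)\le t_*(f)$ for every datum \cite{BBCN,KSS}. For white noise in the plane the two quantities have different orders of magnitude, and so do the worst-case risks.

\begin{theorem}\label{thm:worst}
Let $d=2$ and $0<\varepsilon\le1$. The following holds for all sufficiently large $n$, with constants that may also depend on $\varepsilon$.
\begin{enumerate}
\item We have $c\log n\le\E t_*(\xi)\le C\log n$, whereas $\E\alpha_*(\xi)\le C(\log n)^{3/4}$.
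\item Let $n^\varepsilon\le\rho\le n^{2-\varepsilon}$, and let $\mathcal G$ be the set of all $g:V\to\{0,1\}$ with $J(g)\le\rho$. Then
\[
c\,\rho\log n\le\max_{g\in\mathcal G}\Rf(g)\le C\rho\log n,
\qquad
\max_{g\in\mathcal G}\Rr(g)\le C\rho(\log n)^{3/4}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By the semigroup property and \eqref{eq:extinction}, $t_*(\xi)\le t+C\|S_t\xi\|$ for every $t$. All upper bounds therefore follow from Lemma \ref{lem:decay}, \eqref{eq:upper} and Proposition \ref{prop:rofplane}.

For the lower bounds let $\tau=\varepsilon\sigma(\log n)/(4\mu)$. By Theorem \ref{thm:speed},
\begin{equation}\label{eq:tau}
\E\|S_t(g+\xi)-g\|^2\ge c\,n^{2-\varepsilon/2}\qquad\text{for all }g\in\R^V\text{ and }t\le\tau .
\end{equation}

1. The variable $X=\|S_\tau\xi-\bar\xi\|$ is $1$-Lipschitz in $\xi$, and $\E X^2=\E\|S_\tau\xi\|^2-\sigma^2\ge cn$ by \eqref{eq:tau}. From \eqref{eq:gauss} we get $\Prob(t_*(\xi)\le\tau)=\Prob(X=0)\le2e^{-cn}$.

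2. We construct a texture that the flow destroys before time $\tau$. Let
\[
\ell=\Big\lfloor\frac{\tau}{4(1+\sigma)^2}\Big\rfloor,
\]
and let $k$ be the largest multiple of $2\ell$ with $k^2\le\rho\ell/2$. For large $n$ we have $k^2\ge\rho\ell/4$ and $128\tau\le k<n$. Divide a square $B$ of side $k$ into vertical bands of width $\ell$. Let $g$ be $1$ on every second band and $0$ on the rest of $V$. Then $J(g)=k^2/\ell+k\le\rho$.

The function $\psi=(2g-1)\one_B$ satisfies $\|\psi\|=k$ and $\langle g,\psi\rangle=k^2/2$. In each row of $B$ its sum is zero and its partial sums are bounded by $\ell$ in modulus. Summation by parts gives
\begin{equation}\label{eq:texture}
\langle h,\psi\rangle\le\ell J_B(h)\qquad\text{for all }h\in\R^B .
\end{equation}

Let $u(s)=S_s(g+\xi)$ and fix $t\ge\tau$. We have $\|u(s)-S_s\xi\|\le\|g\|\le k$, and $\E(S_s\xi(x))^2\le\sigma^2$ for every $x$. Hence $\E\|u(s)\|_B^2\le(1+\sigma)^2k^2$ for all $s$. Let $v$ be the gradient flow of $J_B$ with datum $u(t-\tau)|_B$. Both $v$ and $u(t-\tau+\cdot)$ are local flows on $B$, and $4k$ edges leave $B$. Two applications of Lemma \ref{lem:kato} give
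\[
\sum_{x\in B}|u(t,x)-v(\tau,x)|\le16k\tau\le k^2/8 .
\]
Since $J_B(v)$ is nonincreasing, \eqref{eq:energy} yields $J_B(v(\tau))\le\|u(t-\tau)\|_B^2/(2\tau)$. Together with \eqref{eq:texture} this shows that
\[
\E\langle u(t),\psi\rangle\le\frac{k^2}8+\frac{\ell(1+\sigma)^2k^2}{2\tau}\le\frac{k^2}4 .
\]
Therefore $\|\E u(t)-g\|\ge k/4$, and
\[
\E\|u(t)-g\|^2\ge k^2/16\ge c\,\rho\log n\qquad\text{for }t\ge\tau .
\]
For $t\le\tau$ the bound $c\,\rho\log n$ follows from \eqref{eq:tau}, because $\rho\le n^{2-\varepsilon}$.
\end{proof}

\subsection{Data-dependent stopping times}

The time in the definition of $\Rf$ is deterministic. The next proposition shows that no stopping rule can do substantially better. In particular, the separations in Theorems \ref{thm:individual} and \ref{thm:worst} hold for every such rule.

\begin{proposition}
Let $0\le g\le K$. With probability at least $1-C/N$,
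\[
\inf_{t\ge0}\|S_t(g+\xi)-g\|\ge\Rf(g)^{1/2}-C\sqrt{\log n}.
\]
\end{proposition}

\begin{proof}
The variable $X_t=\|S_t(g+\xi)-g\|$ is $1$-Lipschitz in $\xi$ and $2d\sqrt N$-Lipschitz in $t$. By \eqref{eq:gauss}, for each fixed $t$ we have
\[
X_t\ge\Rf(g)^{1/2}-\sigma-2\sigma\sqrt{\log N}
\]
with probability at least $1-2N^{-2}$. With probability at least $1-2e^{-N/2}$ we also have $\|\xi\|\le2\sigma\sqrt N$. In that case $X_t$ is constant for $t\ge C\sqrt N$, by \eqref{eq:extinction}. A union bound over the multiples of $N^{-1/2}$ in $[0,C\sqrt N]$ proves the claim.
\end{proof}

\section{Conclusion}

TV flow and TV regularization are not interchangeable as denoisers in any dimension $d\ge2$. On images with a fixed number of integer grey levels the flow is never better by more than a logarithmic factor, and on a single stripe it is worse by a power of $n$.

Two mechanisms are responsible, and both come from structural differences between the filters observed in \cite{KSS}. The semigroup property makes the blur created during the noisy initial phase permanent. The bound on the flux per unit time limits the speed at which the planar flow can average the noise.

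Our proofs use that the noise is Gaussian and that the graph is periodic. They determine the risk of the flow at an individual image up to a factor $\log n$. In the plane Theorem \ref{thm:worst} shows that this factor cannot be dropped from the upper bound in \eqref{eq:intro}.

\appendix
\section{Appendix: the ROF model for the planar stripe}

We complete the proof of Proposition \ref{prop:stripe} for $d=2$. Put
\[
h=\lceil\sqrt n\,\rceil,\qquad b=6\sigma\sqrt{(\log n)/h},\qquad\alpha=hb,\qquad
\delta_j=\max\{\alpha j/q,\ b\sqrt j\,\}.
\]
Then $\delta_0=0$, and $\delta_q=\alpha$ because $\sqrt q\le h$. Moreover, $0\le\delta_j-\delta_{j-1}\le\alpha/q+b/\sqrt j$. By \eqref{eq:F0},
\begin{equation}\label{eq:app}
\|\dv F_0\|^2\le8n\big(\alpha^2/q+b^2(1+\log q)\big)\le C\sigma^2\sqrt n\log^2n .
\end{equation}

Say that a column has \emph{depth} $j$ if it lies between horizontal edges with $j(e)=j-1$ and $j(e)=j$. The columns form four runs, each with depths $1,\dots,q$. Within each run, group the columns whose depths lie in the same interval $[2^i,2^{i+1})$. A horizontal edge $e$ between two columns of a group $I$ then satisfies $j(e)\ge|I|$. Divide the rows into intervals $Y$ with $h\le|Y|<2h$. This partitions $V$ into at most $C\sqrt n\log n$ rectangles $I\times Y$.

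Let $\Pi_1$ and $\Pi_2$ be the operators that average over the segments $\{x_1\}\times Y$ and over the rectangles $I\times Y$, respectively. On a path, a function with sum zero is the divergence of the edge function given, up to sign, by its partial sums. Apply this to $\xi-\Pi_1\xi$ on each segment and to $\Pi_1\xi-\Pi_2\xi$ on each row of each rectangle. We obtain $F\in\R^E$, vanishing on the edges between different rectangles, with
\[
\xi-\dv F=\Pi_2\xi .
\]
Each $F(e)$ is a centred Gaussian variable. Its variance is at most $2h\sigma^2$ on vertical edges. On horizontal edges inside a rectangle it is at most $|I|\sigma^2/h\le j(e)\sigma^2/h$. Each of the $2n^2$ conditions for admissibility therefore fails with probability at most $2n^{-9}$.

On the event that one of them fails, replace $F$ by zero. The resulting edge function is always admissible, and
\[
\E\|\xi-\dv F\|^2\le\E\|\Pi_2\xi\|^2+\big(4n^{-7}\,\E\|\xi\|^4\big)^{1/2}\le C\sigma^2\sqrt n\log n .
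\]
Inserting this and \eqref{eq:app} into \eqref{eq:certificate} gives $\Rr(g^{\mathrm s})\le C\sigma^2\sqrt n\log^2n$.

\end{document}
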